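# Planning with Conditional Mean Embeddings under Realizability Alone: Minimax Sample Complexity up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned conditional mean embedding (CME) of a transition kernel can be used for planning by value iteration. We study how much data this needs when nothing is assumed about the transitions. We consider discounted problems with finitely many actions and sub-Gaussian reward noise, whose optimal action-value function lies in the unit ball of a reproducing kernel Hilbert space. For every bounded kernel with finite covering numbers and every law of independent samples, one explicit quantity determines the minimax sample complexity of estimating this function, up to a factor 3 in the accuracy and the logarithm of a covering number.

We also give a one-pass algorithm that learns a thresholded CME on which value iteration is a contraction. Take a Matérn kernel of non-integer smoothness $\alpha$ on $[0,1]^{d_1}\times\mathbb T^{d_2}$, with $d=d_1+d_2$, uniform coverage, at least two actions and discount $\gamma\ge1/2$. For small $\varepsilon$, and up to logarithms, the algorithm reaches uniform accuracy $\varepsilon$ from
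$$\varepsilon^{-2-d/\alpha}\,(1-\gamma)^{-2-d_1/\min(\alpha,1)-d_2/\min(\alpha,2)}$$
samples, and no method needs fewer. This holds for independent samples and for a single fast-mixing trajectory.

**Keywords:** Conditional mean embedding, Online learning, Reinforcement learning, Minimax rates

## 1. Introduction

The CME of Song et al. (2009) represents conditional expectations as inner products in a reproducing kernel Hilbert space (RKHS). Grünewälder et al. (2012) proposed solving Markov decision processes by running value iteration on an estimated CME. The paper *Compressed Online Learning of Conditional Mean Embedding* (Anonymous, 2024; see also Hou et al., 2024) learns the CME from a Markovian stream, even when it lies outside the hypothesis space. It names the extension to reinforcement learning as its main direction for future work.

Accuracy in the usual norms does not give that extension. The ridge CME has signed weights, so the estimated Bellman operator need not contract. Moreover, a maximum over actions generally leaves the RKHS. Grünewälder et al. (2012) and Lever et al. (2016) restore contraction by forcing the weights to have $\ell_1$ norm at most one, in the spirit of the averagers of Gordon (1995). Averaging, however, cannot exploit more than two derivatives.

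A second remedy is to assume that the Bellman operator preserves the function class. This assumption, called Bellman completeness, is the kind of closure condition that the misspecified theory of CMEs (Li et al., 2022) was designed to avoid.

We assume only *realizability*: the optimal action-value function belongs to a known ball. Our results come from one observation. Suppose two candidates for this function differ by $f$. Unfavorable transitions can hide much of this difference, but they cannot hide its *tip*, the part where $|f|>\gamma\|f\|_\infty$. By convex duality, visible tips yield weights of $\ell_1$ norm below $1/\gamma$, which is what value iteration needs.

### 1.1. Our Contributions

- **A characterization for general kernels (Theorem 4).** We determine the minimax sample complexity under realizability and independent sampling, within the factors stated in the abstract. The loss may be the uniform error or the error in one linear average, as in off-policy evaluation. Earlier work gave hard instances (Wang et al., 2021; Zanette, 2021; Foster et al., 2022), or upper bounds under conditions linking the transitions to the data (Xie and Jiang, 2021; van der Laan and Kallus, 2025). Our lower bound extends the spherical-cap mechanism of Zanette (2021). The upper bound shows that this mechanism is the only obstruction.

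- **An online CME for planning (Theorem 3).** Our algorithm makes one pass and discards samples below a threshold. With high probability it never halts with a wrong answer, however the sampling points are chosen. Mixing is used only to bound its halting time. Tsitsiklis and Van Roy (1996) and Zanette et al. (2019) observed that weights of $\ell_1$ norm slightly above one preserve stability. We construct such weights from a stream and identify their statistical cost.

- **Rates in both accuracy and horizon (Theorem 5).** For Matérn and Hölder classes on products of intervals and circles, we obtain upper and lower bounds that match up to logarithms. Nearest-neighbor methods cover Lipschitz classes (Shah and Xie, 2018; Zhao and Lai, 2023). Results for higher smoothness have used completeness (Maran et al., 2024) or, for policy evaluation, bounded transition densities (Chen and Qi, 2022). We use neither. The horizon exponent changes form at smoothness 1 and 2, and depends on the boundary of the state space.

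The proofs use three established ideas. The duality between moduli of continuity and linear estimators is from Donoho (1994). Estimation over unions of convex sets is from Cai and Low (2004) and Juditsky and Nemirovski (2020). Our update is a projected gradient step (Zinkevich, 2003) of the passive-aggressive type (Crammer et al., 2006).

## 2. RKHS Preliminaries

### 2.1. The Decision Process

Let $\mathbb S$ be a measurable state space, $\mathbb A$ a finite action set, and $\mathbb X=\mathbb S\times\mathbb A$. Fix $\gamma\in(0,1)$ and put $\delta=1-\gamma$. Write $V_Q(s)=\max_aQ(s,a)$. Given a bounded mean reward $r$ and a transition kernel $P$, the optimal action-value function $Q_\star$ is the unique bounded solution of
$$Q_\star=r+\gamma PV_{Q_\star}.$$

Let $\kappa$ be a measurable kernel on $\mathbb X$ with $\kappa(z,z)\le1$. Denote its RKHS, assumed separable, by $\mathcal H$, the unit ball by $\mathcal B$, and the feature map by $\phi(z)=\kappa(z,\cdot)$. Functions in $\mathcal B$ are bounded by one. We observe triples $(z_t,R_t,Y_t)$ adapted to a filtration $(\mathcal F_t)$.

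**Assumption 1.** *We have $Q_\star\in\mathcal B$. Given $\mathcal F_{t-1}$ and $z_t$, the next state $Y_t$ has law $P(\cdot\mid z_t)$, and $R_t-r(z_t)$ is centered and 1-sub-Gaussian.*

Values and reward noise thus both have unit size, and all powers of $\delta$ below refer to this normalization. By Hoeffding's lemma,
$$\xi_t=R_t+\gamma V_{Q_\star}(Y_t)-Q_\star(z_t)$$
satisfies $\mathbb E[e^{b\xi_t}\mid\mathcal F_{t-1},z_t]\le e^{2b^2}$ for all real $b$.

### 2.2. Embeddings and Value Iteration

For $\zeta>0$, choose a finite set $\mathbb S_\zeta\subset\mathbb S$ and a measurable rounding map $s\mapsto\bar s\in\mathbb S_\zeta$ that fixes $\mathbb S_\zeta$ and satisfies
$$|f(s,a)-f(\bar s,a)|\le\zeta\qquad\text{for all }f\in\mathcal B,\ (s,a)\in\mathbb X.\tag{1}$$
We call the elements of $\mathbb S_\zeta\times\mathbb A$ *anchors*, and let $N(\zeta)$ be their number. We assume that such sets exist, as they do for continuous kernels on compact spaces.

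Weights $\bar w_t(x)$ define a CME estimate $\hat\mu(x)=\sum_t\bar w_t(x)\kappa_Y(\bar Y_t,\cdot)$. The output kernel $\kappa_Y$ can be any strictly positive definite kernel, since every function on $\mathbb S_\zeta$ then has an interpolant in its RKHS. The associated Bellman operator on the anchors is
$$(\hat TQ)(x)=\sum_t\bar w_t(x)\big(R_t+\gamma V_Q(\bar Y_t)\big).\tag{2}$$
When $\hat T$ is a contraction, $\hat Q$ denotes its fixed point, extended to $\mathbb X$ by rounding.

### 2.3. Coverage

Let $\rho$ be a probability measure on $\mathbb X$.

**Assumption 2 (coverage at level $u$).** *There are $m\ge1$ and $c_0\in(0,1]$ such that, for every $t\ge0$, the conditional law $\nu_t$ of $z_{t+m}$ given $\mathcal F_t$ satisfies $\int g\,d\nu_t\ge c_0\int g\,d\rho$ for all measurable $g:\mathbb X\to[0,1]$ with $\int g\,d\rho\ge u$.*

By *independent samples* we mean i.i.d. triples with $z_t\sim\rho$. They satisfy Assumption 2 with $m=c_0=1$. A uniformly ergodic chain with stationary marginal $\rho$ satisfies it with $c_0=1/2$ and $m$ equal to its mixing time at precision $u/2$.

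## 3. Online Learning of a Thresholded CME

The ridge CME uses the weights minimizing $\|\phi(x)-\sum_tw_t\phi(z_t)\|_{\mathcal H}^2+n\lambda\|w\|_2^2$. This controls bias and variance, but does not keep $\|w\|_1$ below $1/\gamma$. The following procedure controls all three.

**Algorithm 1.** The inputs are $\varepsilon,\zeta>0$, a stride $m$, and a failure probability $p\in(0,1)$. Set
$$\theta=\gamma(\varepsilon+\zeta),\qquad \Lambda=256\log(3N(\zeta)/p).$$
Anchors with $\|\phi(x)\|\le\varepsilon$ receive zero weights. For all other anchors $x$, run steps 1–4 in parallel on the same stream.

1. Let $\mathcal C_x=\{f\in\mathcal B:f(x)\ge\varepsilon\}$, and initialize $f=\phi(x)/\|\phi(x)\|$.
2. At times $t=m,2m,\dots$, set
$$w_t=\operatorname{sign}(f(z_t))\,(|f(z_t)|-\theta)_+,\qquad f\leftarrow\Pi_{\mathcal C_x}\big(f-w_t\phi(z_t)\big).$$
Keep the sample in the dictionary of $x$ only if $w_t\ne0$.
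3. Stop when $\sum_tw_t^2\ge\Lambda$.
4. Let $A_x$ maximize $A\varepsilon-\|A\phi(x)-\sum_tw_t\phi(z_t)\|_{\mathcal H}$ over $A\ge0$. Put $\bar w_t(x)=w_t/A_x$.

When all runs have stopped, halt and return the fixed point $\hat Q$ of (2).

The projection $\Pi_{\mathcal C_x}$ takes place in the plane spanned by its argument and $\phi(x)$. Every step therefore needs only kernel evaluations. The algorithm never estimates $\rho$.

## 4. Convergence Analysis

### 4.1. Separation and Contraction

We state the first lemma in a general form because it is used twice. Step 2 is the case $U_z(f)=f(z)-\theta$, $L_z(f)=-\theta-f(z)$ and $\Gamma=1$.

**Lemma 1.** *Let $\mathcal C$ be a nonempty closed convex subset of the unit ball of a Hilbert space. For $z\in\mathbb X$, let $U_z,L_z$ be affine functions, measurable in $z$, with gradients of norm at most $\Gamma\le2$. Suppose that $U_z+L_z\le0$ and $U_z,L_z\le2$ on $\mathcal C$. Put $w(u,z)=U_z(u)_+-L_z(u)_+$.*

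*Start from $u\in\mathcal C$. At $t=m,2m,\dots$, set*
$$w_t=w(u,z_t),\qquad \ell_t=(w_t)_+U_{z_t}+(-w_t)_+L_{z_t},\qquad u\leftarrow\Pi_{\mathcal C}(u-\Gamma^{-2}\nabla\ell_t).$$
*Stop when $\sum_tw_t^2\ge\Lambda$, where $\Lambda>32$, and let all other weights be zero.*

*(a) Upon stopping, $\sum_t\ell_t(v)>\Lambda/4$ for every $v\in\mathcal C$.*

*(b) Under Assumption 1, $\sup_n|\sum_{t\le n}w_t\xi_t|\le\Lambda/4$ with probability at least $1-2e^{-\Lambda/256}$.*

*(c) Suppose $\|w(u,\cdot)\|_{L_2(\rho)}\ge\Delta/2>0$ for all $u\in\mathcal C$, and Assumption 2 holds at level $\Delta^2/16$. Then the run stops by time $m\lceil16\Lambda/(c_0\Delta^2)\rceil$ with probability at least $1-e^{-\Lambda/4}$.*

The next lemma turns part (a) into a stable model. It holds for more general classes than $\mathcal B$.

**Lemma 2.** *Let $\mathcal G\ni Q_\star$ be a convex symmetric class of functions bounded by one, for which (1) holds. Call an anchor $x$ active if $\sup_{f\in\mathcal G}f(x)>\varepsilon$. Let $\tau>0$, and suppose that each active anchor has finitely supported weights $w$ with*
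$$\sum_tw_tf(z_t)\ge\theta\|w\|_1+\tau\qquad\text{whenever }f\in\mathcal G,\ f(x)\ge\varepsilon.\tag{3}$$
*Let $A_x$ maximize $A\varepsilon-\sup_{f\in\mathcal G}\big(Af(x)-\sum_tw_tf(z_t)\big)$ over $A\ge0$. Put $\bar w(x)=w/A_x$ at active anchors and $\bar w(x)=0$ elsewhere.*

*Then $A_x>0$, and $\hat T$ is a sup-norm contraction with factor $\varepsilon/(\varepsilon+\zeta)$. If also $|\sum_tw_t\xi_t|\le\tau$ at every active anchor, then $\|\hat Q-Q_\star\|_\infty\le\varepsilon+\zeta$.*

### 4.2. The Guarantee for the Online Algorithm

Define the smallest size of a tip by
$$\Delta(\varepsilon)=\inf\big\{\|(|f|-\gamma\varepsilon)_+\|_{L_2(\rho)}:\ f\in\mathcal B,\ \|f\|_\infty\ge\varepsilon\big\}.\tag{4}$$
Here and in (5), we take $\varepsilon$ small enough that the set is nonempty.

**Theorem 3.** *Let Assumption 1 hold. Whenever Algorithm 1 halts, value iteration on its CME converges geometrically from every initialization. With probability at least $1-p$, the following statements hold.*

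*(a) If the algorithm halts, then $\|\hat Q-Q_\star\|_\infty\le\varepsilon+\zeta$. The points $z_t$ may be chosen adaptively in any way.*

*(b) If $\zeta\le\Delta(\varepsilon)/2$ and Assumption 2 holds at level $\Delta(\varepsilon)^2/16$, then the algorithm halts by time*
$$m\left\lceil\frac{4096\log(3N(\zeta)/p)}{c_0\,\Delta(\varepsilon)^2}\right\rceil.$$

Both lemmas and the theorem are proved in Appendix A. The policy that is greedy for $\hat Q$ loses at most $2\|\hat Q-Q_\star\|_\infty/\delta$ from every initial state (Singh and Yee, 1994).

### 4.3. The Final Result

A refinement of (4) characterizes what any algorithm can achieve. Let $\|\cdot\|$ be either the supremum norm or the seminorm $|\int\cdot\,d\nu|$ for a fixed probability measure $\nu$. The second choice includes off-policy evaluation, by treating state-action pairs as the states of a one-action process.

For $Q,Q'\in\mathcal B$, put $f=(Q-Q')/2$. Let $I$ be the smallest closed interval containing the range of $(V_Q-V_{Q'})/2$. Define
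$$\Delta_\star(\varepsilon)=\inf\big\{\|\operatorname{dist}(f(\cdot),\gamma I)\|_{L_2(\rho)}:\ Q,Q'\in\mathcal B,\ \|f\|\ge\varepsilon\big\}.\tag{5}$$
Let $n_\star(\varepsilon)$ be the least number of independent samples from which some estimator achieves $\|\hat Q-Q_\star\|<\varepsilon$ with probability at least $3/4$ in every model satisfying Assumption 1.

**Theorem 4.** *For every kernel as in Section 2, every $\rho$ and every $\gamma\in(0,1)$,*
$$n_\star(\varepsilon)\ge\frac1{4\Delta_\star(\varepsilon)^2}.$$
*This bound holds even if the estimator knows $P$. If $\Delta_\star(\varepsilon)>0$ and $\zeta=\min(\varepsilon,\Delta_\star(\varepsilon))/2$, then, for a universal constant $C$,*
$$n_\star(3\varepsilon)\le\frac{C\log(2N(\zeta))}{\Delta_\star(\varepsilon)^2}.$$

The proof is in Appendix B. The Bellman equation is not convex in the unknown pair $(P,Q)$. The proof removes $P$ by recording only two states, at which the value difference is largest and smallest. Fixing these states and the greedy actions there leaves polynomially many convex problems.

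For the supremum norm, $\Delta_\star\ge\Delta$. To see this, rescale the pair so that $\|f\|_\infty=\varepsilon$, which gives $I\subset[-\varepsilon,\varepsilon]$. Equality holds if there is one action and $\phi(\mathbb X)=-\phi(\mathbb X)$, as one sees by taking $Q'=-Q$.

In general the two quantities can differ, and the estimator in Theorem 4 solves a nonconvex feasibility problem. For the standard kernels of the next section, Algorithm 1 is itself optimal up to logarithmic factors.

## 5. Application to Smooth Value Functions

Let $\mathbb S=[0,1]^{d_1}\times\mathbb T^{d_2}$ with $d=d_1+d_2\ge1$, and let $\rho$ be uniform. We consider two classes.

- The *Matérn class* is $\mathcal B$ for the kernel $\mathbf 1\{a=a'\}\kappa_0(s,s')$. Here the RKHS of $\kappa_0$ is norm-equivalent to the Sobolev space $H^{\alpha+d/2}(\mathbb S)$, and $\alpha>0$ is not an integer.
- The *Hölder class* consists of the functions with $\|Q(\cdot,a)\|_{C^\alpha}\le1$ for all $a$. Any $\alpha>0$ is allowed. For integer $\alpha$, the derivatives of order $\alpha-1$ are Lipschitz. This class replaces $\mathcal B$ in Assumption 1.

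Put
$$\chi=\frac{d_1}{\min(\alpha,1)}+\frac{d_2}{\min(\alpha,2)},\qquad n_0=\varepsilon^{-2-d/\alpha}\delta^{-2-\chi}.$$
The constants $c,C$ depend only on $d$, $\alpha$, $|\mathbb A|$ and the kernel.

**Theorem 5.** *Let $|\mathbb A|\ge2$, $\gamma\ge1/2$ and $\varepsilon\le c/\log(2/\delta)$. Under Assumption 1, consider two tasks: estimating $Q_\star$ uniformly within $\varepsilon$, and finding a stationary policy that is $\varepsilon/\delta$-optimal from every state.*

*(a) For the Matérn class, under Assumption 2 at level $c/n_0$, Algorithm 1 solves both tasks with probability at least $1-p$ from $C(m/c_0)\,n_0\log(1/(\delta\varepsilon p))$ samples.*

*(b) For the Hölder class, value iteration (2) with weights given by convex programs solves both tasks with probability at least $1-p$ from $Cn_0\log(1/(\delta\varepsilon p))$ independent samples.*

*(c) For either class, solving either task with probability $3/4$ in every model requires $c\,n_0/\log^{d/\alpha}(2/\delta)$ independent samples. The same lower bound holds for single trajectories that satisfy Assumption 2 at every level with $m=2$ and $c_0=c$.*

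The proof is in Appendix C. Ordinary regression to accuracy $\delta\varepsilon$ takes about $(\delta\varepsilon)^{-2-d/\alpha}$ samples. Planning has the same exponent of $\varepsilon$ at every smoothness, and costs an additional factor $\delta^{-(\chi-d/\alpha)}$. This factor appears for $\alpha>2$ on a torus and for $\alpha>1$ on a cube. The reason is geometric. Extra derivatives cannot force an interior maximum to be flatter than a parabola, or a maximum at a corner to be flatter than a linear function.

The tip can also be computed for two infinitely smooth kernels (Appendix D).

**Proposition 6.** *Take one action, uniform $\rho$ and the supremum norm.*

*(a) For a fixed periodized Gaussian kernel on $\mathbb T^d$, $\gamma\ge1/2$ and $\varepsilon\le c$,*
$$\Delta(\varepsilon)^2\asymp\Delta_\star(\varepsilon)^2\asymp\varepsilon^2\delta^{2+d/2}\log^{-d/2}(1/\varepsilon).$$

*(b) For the linear kernel on the unit sphere of $\mathbb R^d$ and $\varepsilon\le1$,*
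$$\Delta(\varepsilon)^2=\Delta_\star(\varepsilon)^2=\varepsilon^2\,\mathbb E(|Z_1|-\gamma)_+^2,$$
*where $Z_1$ is a coordinate of a uniform point. For fixed $\gamma$, the expectation is $(1-\gamma^2)^{d/2}$ up to factors polynomial in $d$.*

Part (b) gives exponential hardness of the kind found by Zanette (2021), and Theorem 3 matches its base.

## 6. Conclusions

When only realizability in an RKHS ball is assumed, the cost of estimating $Q_\star$ from independent data is governed by how much of a function's tip the data can see. For Matérn classes, and for the Gaussian and linear examples above, a thresholded CME learned in one pass attains this cost up to logarithmic factors, including the logarithm of the number of anchors.

Three questions remain open. We do not know an efficient algorithm that attains $\Delta_\star$ for every kernel. Algorithm 1 makes one run per anchor, and we have not optimized its memory. Finally, our lower bounds concern passively collected data, and active exploration may improve the horizon exponent.

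## Appendix A. Analysis of the Online Algorithm

### A.1. Proof of Lemma 1

(a) At most one of $U_{z_t}(u)$ and $L_{z_t}(u)$ is positive. Hence the current iterate satisfies $\ell_t(u)=w_t^2$, and $\|\nabla\ell_t\|\le\Gamma|w_t|$. Let $u'$ be the next iterate and let $v\in\mathcal C$. Since projection is nonexpansive,
$$\|u'-v\|^2\le\|u-v\|^2-2\Gamma^{-2}\big(w_t^2-\ell_t(v)\big)+\Gamma^{-2}w_t^2.$$
Sum over the steps and use $\operatorname{diam}\mathcal C\le2$. This gives
$$2\sum_t\ell_t(v)\ge\sum_tw_t^2-4\Gamma^2\ge\Lambda-16>\Lambda/2.$$

(b) The weight $w_t$ is determined by $\mathcal F_{t-1}$ and $z_t$. Therefore
$$\exp\Big(b\sum_{t\le n}w_t\xi_t-2b^2\sum_{t\le n}w_t^2\Big)$$
is a supermartingale for every real $b$. The stopping rule ensures that $\sum_tw_t^2\le\Lambda+4\le2\Lambda$. The maximal inequality with $b=\pm1/32$ bounds each tail by $\exp(-\Lambda/128+\Lambda/256)=e^{-\Lambda/256}$.

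(c) For this argument, continue the recursion past its stopping time, and put $X_j=w_{jm}^2/4\in[0,1]$. The iterate used at time $jm$ is $\mathcal F_{(j-1)m}$-measurable. Assumption 2 thus gives
$$\mathbb E[X_j\mid\mathcal F_{(j-1)m}]\ge\mu:=c_0\Delta^2/16.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp(-\sum_{j\le k}X_j)\le e^{-k\mu/2}$. The probability that $\sum_{j\le k}X_j<\Lambda/4$ is therefore at most $e^{\Lambda/4-k\mu/2}$. Take $k=\lceil\Lambda/\mu\rceil$. ∎

### A.2. Proof of Lemma 2

At an active anchor, the single constraint $f(x)\ge\varepsilon$ is strictly feasible in $\mathcal G$. By Lagrange duality and (3), the maximum defining $A_x$ is attained and is at least $\theta\|w\|_1+\tau>0$. The objective is nonpositive at $A=0$, so $A_x>0$. Dividing by $A_x$ and using the symmetry of $\mathcal G$ gives
$$\sup_{f\in\mathcal G}\Big|f(x)-\sum_t\bar w_t(x)f(z_t)\Big|+\frac\tau{A_x}+\gamma(\varepsilon+\zeta)\|\bar w(x)\|_1\le\varepsilon.\tag{6}$$
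In particular, $\gamma\|\bar w(x)\|_1\le\varepsilon/(\varepsilon+\zeta)$. The map $Q\mapsto V_Q$ is nonexpansive, so $\hat T$ contracts with this factor.

Now assume the noise bound, and let $|Q-Q_\star|\le\varepsilon$ on the anchors. By (1), $|V_Q(\bar Y_t)-V_{Q_\star}(Y_t)|\le\varepsilon+\zeta$. At an active anchor,
$$(\hat TQ-Q_\star)(x)=\Big(\sum_t\bar w_tQ_\star(z_t)-Q_\star(x)\Big)+\sum_t\bar w_t\xi_t+\gamma\sum_t\bar w_t\big(V_Q(\bar Y_t)-V_{Q_\star}(Y_t)\big).$$
The three terms are bounded in absolute value by the three terms of (6). At an inactive anchor, $\hat TQ(x)=0$ and $|Q_\star(x)|\le\varepsilon$.

Thus $\hat T$ maps the closed $\varepsilon$-ball around $Q_\star$ into itself, and its fixed point lies in that ball. Extension by rounding adds at most $\zeta$. ∎

### A.3. Proof of Theorem 3

In Algorithm 1, $\ell_t(f)=w_tf(z_t)-\theta|w_t|$. Lemma 1(a) therefore gives (3) with $\tau=\Lambda/4$, and Lemma 1(b) gives the required noise bound. Lemma 2 with $\mathcal G=\mathcal B$ yields the contraction and part (a).

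If $\zeta\le\Delta(\varepsilon)/2$, then every $f\in\mathcal C_x$ satisfies
$$\|(|f|-\theta)_+\|_{L_2(\rho)}\ge\Delta(\varepsilon)-\zeta\ge\Delta(\varepsilon)/2.$$
Lemma 1(c) then gives part (b). The total failure probability is at most $3N(\zeta)e^{-\Lambda/256}=p$. ∎

## Appendix B. Proof of Theorem 4

Write $\Delta_\star=\Delta_\star(\varepsilon)$.

### B.1. Lower Bound

Fix $\eta>0$, and take $Q,Q'$ attaining (5) within $\eta$. Choose states $s_-,s_+$ at which $(V_Q-V_{Q'})/2$ takes values $v_-\le v_+$ within $\eta$ of the endpoints of $I$. Let $P(\cdot\mid z)$ be a mixture of these two states for which $\gamma P(V_Q-V_{Q'})(z)/2$ is the point of $\gamma[v_-,v_+]$ nearest to $f(z)$.

Define
$$r=Q-\gamma PV_Q,\qquad r'=Q'-\gamma PV_{Q'},$$
and add independent standard Gaussian reward noise. The two models share $P$, and their optimal action-value functions are $Q$ and $Q'$. Moreover,
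$$|r-r'|\le2\operatorname{dist}(f,\gamma I)+2\eta.$$
The Kullback–Leibler divergence between the laws of $n$ samples is thus at most $2n(\Delta_\star+2\eta)^2$.

Since $\|Q-Q'\|\ge2\varepsilon$, the events on which an estimator succeeds in the two models are disjoint. Success with probability $3/4$ in both forces total variation distance at least $1/2$. By Pinsker's inequality, the divergence is at least $1/2$. Let $\eta\to0$.

### B.2. Upper Bound

We first treat the supremum norm. Give $\mathcal H\times\mathcal H$ the norm $\big((\|Q\|_{\mathcal H}^2+\|Q'\|_{\mathcal H}^2)/2\big)^{1/2}$.

**Convex pieces.** Choose an anchor $x$, states $s_\pm\in\mathbb S_\zeta$ and actions $a_\pm,a'_\pm$. Define the linear functionals
$$v_\pm=\big(Q(s_\pm,a_\pm)-Q'(s_\pm,a'_\pm)\big)/2.$$
Let $\mathcal C$ consist of the pairs $(Q,Q')\in\mathcal B^2$ such that

- $f(x)\ge\varepsilon$ and $v_-\le v_+$;
- $a_\pm$ maximizes $Q(s_\pm,\cdot)$, and $a'_\pm$ maximizes $Q'(s_\pm,\cdot)$.

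These constraints are linear inequalities, so $\mathcal C$ is closed and convex. There are at most $N(\zeta)^5$ such pieces. Discard the empty ones.

**Weights.** On each piece, apply Lemma 1 with $m=1$, $\Gamma=2$, $\Lambda=256\log(12N(\zeta)^5)$ and
$$U_z=f(z)-\gamma(v_++\zeta),\qquad L_z=\gamma(v_--\zeta)-f(z).$$
Every pair in $\mathcal C$ has $[v_-,v_+]\subset I$. Consequently $|w(u,z)|\ge\operatorname{dist}(f(z),\gamma I)-\zeta$, and so $\|w(u,\cdot)\|_{L_2(\rho)}\ge\Delta_\star/2$.

With probability at least $3/4$, all runs therefore stop within $\lceil16\Lambda/\Delta_\star^2\rceil$ samples and satisfy Lemma 1(b). Since $\Delta_\star\le2$, this number has the stated order.

**The estimator.** Return any $\hat Q\in\mathcal B$ that satisfies, for the weights of every piece,
$$\Big|\sum_tw_t\big(\hat Q(z_t)-R_t-\gamma V_{\hat Q}(Y_t)\big)\Big|\le\Lambda/4.\tag{7}$$
On the event above, $Q_\star$ is feasible.

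Suppose that two feasible functions $Q,Q'$ have $f(x)\ge\varepsilon$ at some anchor. Let $s_-$ and $s_+$ minimize and maximize $V_Q-V_{Q'}$ over $\mathbb S_\zeta$, and choose greedy actions there. The pair belongs to the resulting piece. By (1),
$$y_t:=(V_Q-V_{Q'})(Y_t)/2\in[v_--\zeta,\ v_++\zeta].$$
For the weights of this piece, Lemma 1(a) gives
$$\sum_tw_t\big(f(z_t)-\gamma y_t\big)\ge\sum_t\ell_t(Q,Q')>\Lambda/4.$$
The left side is half the difference of the sums in (7) for $Q$ and $Q'$, so it is at most $\Lambda/4$. This is a contradiction.

Applying this to both orderings of $(\hat Q,Q_\star)$ shows that $|\hat Q-Q_\star|<2\varepsilon$ on the anchors. Hence $\|\hat Q-Q_\star\|_\infty<2\varepsilon+2\zeta\le3\varepsilon$.

For the seminorm, replace $f(x)\ge\varepsilon$ throughout by the linear constraint $\int f\,d\nu\ge\varepsilon$. ∎

## Appendix C. Proof of Theorem 5

Put $\beta=\min(\alpha,2)$. For a vector $u$, write $u=(u',u'')$ for its interval and periodic coordinates.

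### C.1. Upper Bounds

For non-integer $\alpha$, the space $H^{\alpha+d/2}(\mathbb S)$ embeds in $C^\alpha(\mathbb S)$. Both classes therefore lie in a Hölder ball of radius $C$. We use the standard interpolation inequality
$$\|g\|_{C^b}\le C\|g\|_\infty^{1-b/\alpha}\|g\|_{C^\alpha}^{b/\alpha},\qquad0<b\le\alpha.$$

Let $f$ belong to either class, with $\|f\|_\infty=\varepsilon$. Put $h=\varepsilon^{1/\alpha}$, so that $\|f(\cdot,a)\|_{C^b}\le C\varepsilon h^{-b}$. After a change of sign, $f(s_*,a)=\varepsilon$ for some $(s_*,a)$. If $\alpha>1$, the derivatives in the periodic directions vanish there. Moving first in those directions and then in the others gives
$$f(s_*+u,a)\ge\varepsilon-C\varepsilon\big[(|u'|/h)^{\min(\alpha,1)}+(|u''|/h)^\beta\big]$$
whenever $s_*+u\in\mathbb S$.

Tile each set $\mathbb S\times\{a\}$ by equal cells. Give them sides comparable to $ch\delta^{1/\min(\alpha,1)}$ in the interval directions and $ch\delta^{1/\beta}$ in the periodic directions, with $c$ small. Each cell has $\rho$-measure comparable to $h^d\delta^\chi$, and
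$$|f|\ge\gamma\varepsilon+\delta\varepsilon/2\quad\text{on the cell containing }(s_*,a).\tag{8}$$
By scaling down, (8) also holds on some cell when $\|f\|_\infty>\varepsilon$.

**Part (a).** By (8), $\Delta(\varepsilon)^2\ge c\,\delta^2\varepsilon^2h^d\delta^\chi=c/n_0$. A regular grid of anchors gives $N(\zeta)\le C\zeta^{-d/\min(\alpha,1)}$. Apply Theorem 3 with accuracy $\varepsilon/4$ and with $\zeta$ a sufficiently small multiple of $n_0^{-1/2}$. The error is at most $\varepsilon/2$, so the greedy policy is $\varepsilon/\delta$-optimal.

**Part (b).** Put $\zeta=\delta\varepsilon/4$ and $\tau=\sqrt{8\log(4N(\zeta)/p)}$. By a Chernoff bound and a union bound, every cell contains at least $cnh^d\delta^\chi$ sample points with probability at least $1-p/2$.

For an active anchor $x$, consider the compact convex set
$$\{(f(z_t))_{t\le n}:\ f\text{ in the Hölder class},\ f(x)\ge\varepsilon\}.$$
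By (8), its Euclidean distance from the cube $[-\theta,\theta]^n$ is at least $c\sqrt{n/n_0}\ge\tau$. The unit vector $w$ along a shortest segment from the cube to this set satisfies (3).

This vector depends only on $z_1,\dots,z_n$. Conditionally on these points, $|\sum_tw_t\xi_t|>\tau$ has probability at most $2e^{-\tau^2/8}=p/(2N(\zeta))$. Apply Lemma 2, and replace $\varepsilon$ by $\varepsilon/4$.

### C.2. Lower Bound

We construct two models with a common transition kernel.

**Step 1: a function with a small tip.** Fix a smooth cutoff $0\le\omega\le1$ on $\mathbb R^d$, supported in $\{|u|\le1\}$ and equal to one on $\{|u|\le1/2\}$. Define
$$\ell(u)=\sum_{i\le d_1}u_i,\qquad J(u)=(|u|^2+\delta^{2/\beta})^{\beta/2}-\delta,\qquad \psi=\omega\cdot\Big(1-\frac{\ell+J}{2d+2}\Big).$$
We have $\max(0,|u|^\beta-\delta)\le J(u)\le|u|^\beta$. On the set $u'\ge0$, it follows that $0\le\psi\le1=\psi(0)$. The modulus of continuity of $\psi$ is bounded independently of $\delta$.

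The norm of $\psi$ in both $C^\alpha$ and $H^{\alpha+d/2}$ is at most $C\log(2/\delta)$. For $\alpha\ge2$ this is immediate, because $J=|u|^2$. For $\alpha<2$, use
$$|\nabla^kJ(u)|\le C_k(|u|+\delta^{1/\alpha})^{\alpha-k}.$$
A smooth dyadic partition splits $\omega J$ into $O(\log(2/\delta))$ terms of the form $\lambda^\alpha g(\cdot/\lambda)$, with $\lambda\le1$ and $g$ in a bounded subset of $C_c^\infty$. Each term has bounded norm in both spaces.

Identify $\mathbb T$ with $[-1/2,1/2)$. For a large constant $C_2$, put
$$M=40\varepsilon,\qquad h=\big(C_2M\log(2/\delta)\big)^{1/\alpha},\qquad f(s)=M\psi(s/h).$$
The assumption on $\varepsilon$ makes $h$ small, and the norm of $f$ is at most $C/C_2$.

Let $v(s)=1-f(s)/M$ and $E(v)=\{s:f(s)>0,\ v(s)\le v\}$. The set $\{u:u'\ge0,\ \ell(u)+|u|^\beta\le v\}$ has volume comparable to $v^\chi$ for bounded $v$. The bounds on $J$ therefore give
$$|E(v)|\asymp h^dv^\chi\qquad\text{for }\delta/5\le v\le1.\tag{9}$$

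**Step 2: the action-value functions.** Choose $s_0$ with $f(s_0)=M/2$. Let $0\le b\le1$ be a smooth bump of radius $ch$, with $b(s_0)=1$, on whose support $M/4\le f\le3M/4$. Put $g=-M+\frac54Mb$. For a constant $e\in[0,M/8]$, define
$$Q^0(\cdot,1)=0,\quad Q^1(\cdot,1)=f,\qquad Q^0(\cdot,a)=g,\quad Q^1(\cdot,a)=g+e\quad(a\ne1).$$
Both functions lie in the class when $C_2$ is large and $\varepsilon$ is small.

The difference of their value functions is
$$D=\max(f,g+e)-\max(0,g).$$
It satisfies $0\le D\le f$, with $D=f$ off the support of $b$. The map $e\mapsto\gamma\int D$ is continuous and takes values in $[0,CMh^d]\subset[0,M/8]$. Choose $e$ to be a fixed point of this map.

**Step 3: the transitions.** At $s_0$, every action stays at $s_0$. At any other state $s$, use the following rules.

- An action $a\ne1$ resets the state to the uniform law.
- Action 1 stays at $s$ if $f(s)=0$ or $s\in E(2\delta)$.
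- Otherwise, action 1 jumps to a uniform point of $E(v(s)/5)$ with probability $q(s)$, and stays at $s$ with the remaining probability.

In the last case we choose $q(s)$ so that $\gamma PD(s,1)=f(s)$. This is possible for the following reason. On the target set, $D=f\ge M(1-v(s)/5)$. Since $v(s)>2\delta$,
$$D(s)\le f(s)/\gamma\le M(1-v(s)/5).$$
Off the support of $b$, the same inequalities and $\gamma\ge1/2$ give $q(s)\le3\delta/v(s)$.

Set $r^i=Q^i-\gamma PV_{Q^i}$, and add independent standard Gaussian noise. Model $i$ then has optimal action-value function $Q^i$.

Away from $s_0$, the two rewards differ only on $E(2\delta)\times\{1\}$. There they differ by $|f-\gamma D|\le8\delta M$. Indeed, the difference is $\delta f$ off the support of $b$, and that support meets $E(2\delta)$ only when $\delta\ge1/8$.

**Step 4: a fast-mixing trajectory.** Action 1 maps the uniform law to a law with density at most
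$$1+\int\frac{q(s)}{|E(v(s)/5)|}\,ds,$$
where the integral is over the states that can jump. By (9), the support of $b$ contributes at most $C$. Outside that support, the shell $2^j\delta<v(s)\le2^{j+1}\delta$ contributes at most $C2^{-j}$. The density is therefore bounded by a constant $C_1\ge1$.

Start from a uniform state. At each step, choose action 1 with probability $1/(2C_1)$, and otherwise choose uniformly among the remaining actions. By induction, the state at every time has density at most 2. In particular, $s_0$ is almost surely never visited. A reset occurs with probability at least $1/2$ at each step, so Assumption 2 holds at every level with $m=2$ and $c_0=c$.

**Step 5: testing.** For independent samples and for this trajectory, the chain rule and (9) bound the Kullback–Leibler divergence between the two models by
$$Cn\,\delta^2M^2h^d\delta^\chi\le\frac{Cn\log^{d/\alpha}(2/\delta)}{n_0}.\tag{10}$$

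An $\varepsilon$-accurate estimate distinguishes the models, because $\|Q^1-Q^0\|_\infty=40\varepsilon$.

An $\varepsilon/\delta$-optimal policy also distinguishes them. At the absorbing state $s_0$, the loss of a stationary policy is its expected action gap divided by $\delta$. In model 0, action 1 has gap $10\varepsilon$, so the policy plays it with probability at most $1/10$. In model 1, every other action has gap at least $5\varepsilon$, so the policy plays action 1 with probability at least $4/5$.

In either case, Pinsker's inequality forces (10) to be at least $1/2$. This proves part (c). ∎

## Appendix D. Proof of Proposition 6

(a) The squared RKHS norm is a constant multiple of $\sum_ke^{\sigma|k|^2}|\hat f(k)|^2$ for some $\sigma>0$. Let $f\in\mathcal B$ with $\|f\|_\infty=\varepsilon$, and put $K=C\sqrt{\log(1/\varepsilon)}$.

By the Cauchy–Schwarz inequality, the frequencies above $K$ contribute at most $\varepsilon$ to the $C^2$ norm of $f$. Bernstein's inequality for the remaining trigonometric polynomial then gives $\|\nabla^2f\|_\infty\le CK^2\varepsilon$. Hence $|f|-\gamma\varepsilon\ge\delta\varepsilon/2$ on a ball of radius $c\sqrt\delta/K$ around a maximizer of $|f|$. It follows that
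$$\Delta_\star^2\ge\Delta^2\ge c\,\varepsilon^2\delta^{2+d/2}K^{-d}.$$

Conversely, let $k=\lfloor c\sqrt{\log(1/\varepsilon)}\rfloor\ge2$, and put
$$F(u)=\Big(\frac{\sin\pi ku}{k\sin\pi u}\Big)^2,\qquad f(s)=\varepsilon\prod_{i=1}^dF(s_i).$$
Then $\|f\|_{\mathcal H}\le C\varepsilon e^{Ck^2}\le1$. For the pair $(f,-f)$ we have $I=[0,\varepsilon]$, so $\operatorname{dist}(f,\gamma I)=(f-\gamma\varepsilon)_+\le\delta\varepsilon$.

We have $F(u)\le1/4$ for $1/k\le|u|\le1/2$, and $1-F(u)\ge ck^2u^2$ for $|u|\le1/k$. The set $\{f>\gamma\varepsilon\}$ therefore has volume at most $C(\sqrt\delta/k)^d$. This gives the matching upper bound on $\Delta_\star^2$.

(b) The feature set is symmetric, so $\Delta_\star=\Delta$. Every $f\in\mathcal B$ has the form $\langle u,\cdot\rangle$, with $\|f\|_\infty=|u|$. Rotation invariance gives the formula.

The density of $Z_1$ is $c_d(1-t^2)^{(d-3)/2}$, where $c_d\asymp\sqrt d$. For large $d$, bounding this density on $[\gamma,1]$ by its value at $\gamma$ gives the upper estimate. Integrating over $[\gamma+1/d,\gamma+2/d]$ gives the lower estimate. ∎
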